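\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{On fluctuations and large deviations for non-simple random butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting distribution of every sufficiently smooth linear eigenvalue statistic of a non-simple random butterfly matrix is determined. No normalization is needed, as for Haar matrices, but a non-trivial limit is never normal. It is a mixture of normal distributions, with a covariance given by the limiting characteristic polynomial of a random Markov matrix. The trace converges to a product of two independent normal variables. Its free energy has a phase transition with critical exponent $\log 4/\log(4/3)$, and a large deviation theorem follows.
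\end{abstract}

\maketitle

\section{Introduction}

A non-simple random butterfly matrix of size $N=2^n$ is built from two independent copies $A,B$ of size $N/2$ and an independent uniform angle $\theta$ by the rule
\begin{equation}\label{e:rec}
Q_n=\begin{bmatrix}\cos\theta\,A&\sin\theta\,B\\-\sin\theta\,A&\cos\theta\,B\end{bmatrix},\qquad Q_0=[1].
\end{equation}
It is orthogonal, it depends on $N-1$ angles, and it acts on a vector in $O(N\log N)$ operations. Matrices of this kind go back to Parker \cite{Parker}, and they serve as inexpensive substitutes for Haar matrices.

Trogdon \cite{Trogdon} tested this substitution on the spectrum. For a Haar unitary matrix the traces of powers converge, unnormalized, to independent normal variables \cite{DS,DE}. For the Haar-butterfly matrices, which are obtained by taking $A=B$ in \eqref{e:rec}, he found that these traces have variance $N$ and obey no central limit theorem. For the non-simple matrices he proved that their means vanish and went no further, because the two classes behaved alike in his numerical experiments. We ask whether they also fluctuate alike.

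They do not, and the non-simple matrices do not follow the Haar law either. Let $P_n$ be the matrix of squared entries of $Q_n$, and let $\xi,\xi',\xi_1,\xi_2,\ldots$ be iid standard normal variables, independent of all angles. We establish the following.
\begin{enumerate}
\item The traces $\tr P_n^k$ have non-degenerate random limits $W_k$, and
\[
(\tr Q_n^k)_{k\ge1}\longrightarrow\big(\sqrt{2kW_k}\,\xi_k\big)_{k\ge1}\quad\text{in distribution.}
\]
This extends to all test functions in the Sobolev space $H^3$. No non-trivial limit is normal, although $W_k\to1$ almost surely as $k\to\infty$.
\item The trace converges to $\sqrt2\,\xi\xi'$. Its moments of order $2p$ are asymptotic to the limiting ones when $p\ll N^{\gamma}$, and negligible beside them when $p\gg N^\gamma$, where $\gamma=\frac12\log_2\frac43$.
\item The limit $I(x)=-\lim N^{-1}\log\mathbb P(\tr Q_n\ge xN)$ exists for $0<x<1$, and $I(x)-x/\sqrt2$ is of exact order $x^{\log_34}$ as $x\downarrow0$.
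\end{enumerate}

Later work on this ensemble has concentrated on Gaussian elimination \cite{PT} and on the permutations it produces \cite{PZ}. The closest rigorous results that we know concern those permutations, which are random elements of an iterated wreath product. Their eigenvalues and cycles are governed by a branching process, and the number of cycles grows as a power of $N$ and has a non-normal limit \cite{Evans,PZ}. We know of no earlier limit theorem for the fluctuations of \eqref{e:rec}. (The thesis \cite{Thesis} also treats spectra of butterfly matrices, but we have not been able to consult it.)

The shape of the answer in (1) is suggested by Berry's diagonal approximation \cite{Berry}. For a unitary matrix $U$ with random phases it predicts $\E|\tr U^k|^2\approx k\tr P^k$, where $P$ is the matrix of squared moduli \cite{KS,Tanner}. Here this prediction becomes exact, for all moments, once one conditions on $P$. The variable $W_1$ is a fixed point of a smoothing transformation \cite{KP,DL}. Its gamma law is an instance of the classical beta--gamma identity, and other explicit fixed points appear in \cite{Peyriere}. Large deviations for cascades have been studied as the branching number grows \cite{KLP}, whereas in (3) it is the depth that grows.

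The rest of this section fixes notation. Section~\ref{s:P} concerns the spectrum of $P_n$, Section~\ref{s:lin} proves (1), and Section~\ref{s:tr} proves (2) and (3).

\begin{remark}
The space $H^3$ is what our variance bound allows, and we do not expect it to be optimal. Large deviations are obtained only for the first power of $Q_n$.
\end{remark}

\subsection{Butterfly matrices and the binary tree}

Let $V_n=\{0,1\}^n$. For a word $x$, write $x(j)$ for its $j$th letter and $x|j$ for its prefix of length $j$. Attach iid angles $\theta_v$, uniform on $[0,2\pi)$, to all finite words $v$, and let $\F_n=\sigma(\theta_v:|v|<n)$.

\begin{definition}
For $x,y\in V_n$ set
\begin{equation}\label{e:entries}
Q_n(x,y)=\prod_{j=0}^{n-1}R(\theta_{y|j})_{x(j+1),\,y(j+1)},\qquad R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},
\end{equation}
and $P_n(x,y)=Q_n(x,y)^2$. The matrix $Q_n^v$ is defined in the same way from the angles $(\theta_{vw})_w$.
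\end{definition}

Splitting the product after $m$ factors gives
\begin{equation}\label{e:split}
Q_n=(Q_m\otimes I)\bigoplus_{v\in V_m}Q^v_{n-m}.
\end{equation}
The case $m=1$ is \eqref{e:rec}, so $Q_n$ has the law denoted by $B^{(N)}(\Sigma_{\mathrm R})$ in \cite{Trogdon}. Splitting off the last level instead, and diagonalizing all the rotations $R(\theta_v)$ in a common basis, shows that $Q_{n+1}$ is unitarily equivalent to $U_n\oplus\overline{U_n}$, where
\[
U_n=Q_n\diag(d_v)_{v\in V_n},\qquad d_v=e^{i\theta_v}.
\]
The phases $d_v$ are independent of $\F_n$, so $U_n$ and $e^{i\phi}U_n$ have the same law. Hence, for $k,l\geq1$,
\begin{equation}\label{e:orth}
\begin{gathered}
\tr Q_{n+1}^k=2\operatorname{Re}\tr U_n^k,\qquad \E\tr Q_{n+1}^k=0,\\
\E[\tr Q_{n+1}^k\tr Q_{n+1}^l]=2\delta_{kl}\,\E|\tr U_n^k|^2.
\end{gathered}
\end{equation}

\begin{notation}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. A doubly stochastic matrix, such as $P_n$, has operator norm one. We put
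\[
c_p=\E\cos^{2p}\theta=4^{-p}\binom{2p}p,
\]
so that $c_1=\frac12$, $c_2=\frac38$, $c_4=\frac{35}{128}$, $\sum_p c_ps^p=(1-s)^{-1/2}$, and $c_p\ge1/(2\sqrt p)$ for $p\ge1$. Positive constants $c,C$ never depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$.
\end{notation}

\section{The matrix of squared entries}\label{s:P}

\subsection{Sums over paths}

For a permutation $\tau$ of $\{1,\ldots,K\}$ and $x=(x_1,\ldots,x_K)\in V_n^K$, define
\[
q_\tau(x)=\prod_{l=1}^KQ_n(x_{\tau(l)},x_l),\qquad p_\tau(x)=q_\tau(x)^2.
\]
If $\tau$ has cycle lengths $k_1,k_2,\ldots$, then $\sum_xp_\tau(x)=\prod_i\tr P_n^{k_i}$. Call $x$ \emph{$m$-separated} if the prefixes $x_1|m,\ldots,x_K|m$ are distinct. Also define
\[
S_r(n)=\sum_{x_0,\ldots,x_r\in V_n}\ \prod_{l=1}^rP_n(x_{l-1},x_l)^2.
\]

\begin{lemma}\label{l:paths}
\textup{(a)} There is $C=C(K)$ such that, for all $\tau$ and $0\le m\le n$,
\[
\E\sum_xp_\tau(x)\le C,\qquad\E\sum_{x\text{ not $m$-separated}}p_\tau(x)\le C(4/5)^m.
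\]
\textup{(b)} $\E S_2(n)\le C(n+1)(9/8)^n$ and $\E S_3(n)\le C(n+1)^2(27/32)^n$.
\end{lemma}

\begin{proof}
In both parts the summand is a product of factors $P_n(x_i,x_l)$ over a list of pairs $(i,l)$ with $1\le l\le K$. In (b) we have $K=r$, each pair is listed twice, and $i=0$ is allowed.

Let $\pi_j$ be the partition of $\{1,\ldots,K\}$ according to the value of $x_l|j$. By \eqref{e:entries}, the expectation of the summand is $\prod_{j<n}w(\pi_j,b^j)$, where $b^j=(x_i(j+1))_i$ and
\[
w(\pi,b)=\prod_{\beta\in\pi}\E\prod_{(i,l):\,l\in\beta}R(\theta)_{b_i,b_l}^2.
\]
By H\"older's inequality, a block $\beta$ carrying $e$ pairs contributes at most $c_e$.

The partition $\pi_{j+1}$ arises by splitting the blocks of $\pi_j$ according to $b^j$. Let $\mathcal T(\pi,\pi')$ be the sum of $w(\pi,b)$ over the $b$ that split $\pi$ into $\pi'$. Summing over $x$ then amounts to summing $\prod_j\mathcal T(\pi_j,\pi_{j+1})$ over chains of refinements that start from the one-block partition. A chain changes at most $K-1$ times. So the chains of length $j$ that visit only partitions with $\mathcal T(\pi,\pi)\le\lambda$ have total weight at most $C(j+1)^{K-1}\lambda^j$, with $C=C(K,\lambda)$.

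(a) The bits $b$ preserve $\pi$ exactly when they are constant on its blocks, so $\mathcal T(\pi,\pi)\le\prod_\beta2c_{|\beta|}$. This is at most $3/4$ unless $\pi$ consists of singletons. In that case $\mathcal T(\pi,\pi)=1$ and the chain never moves again. Decompose according to the last $j\le n$ at which $\pi_j$ is not the partition into singletons. The second sum is then at most $C\sum_{j\ge m}(j+1)^{K-1}(3/4)^j$, which gives the second bound. For $K\ge2$ the first bound is the case $m=0$, and for $K=1$ we have $\E\tr P_n=1$.

(b) The bit $b_0$ is free, so $\mathcal T(\pi,\pi)\le2\prod_\beta2c_{2|\beta|}$. For $r=2$ the two values are $9/8$ and $35/32$. For $r=3$ we get $27/32$ when there are three blocks and $105/128$ when there are two. When there is one block, summing over $b_0$ exactly gives
\[
\mathcal T(\pi,\pi)=2\,\E[(\cos^4\theta+\sin^4\theta)\cos^8\theta]\le2c_4=35/64.
\]
So we may take $\lambda=9/8$ for $r=2$ and $\lambda=27/32$ for $r=3$.
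\end{proof}

\subsection{The limiting spectrum}

By \eqref{e:entries}, $P_{n+1}=(P_n\otimes I_2)\bigoplus_{v\in V_n}M_v$, where $M_v$ is the entrywise square of $R(\theta_v)$. Each $M_v$ has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $1$ and $\eta_v=\cos2\theta_v$. By induction, $P_n$ is orthogonally equivalent to
\begin{equation}\label{e:sum}
[1]\oplus A_0\oplus\cdots\oplus A_{n-1},\qquad A_j=P_jH_j,\quad H_j=\diag(\eta_v)_{v\in V_j}.
\end{equation}
Given $\F_j$, the entries of $H_j$ are iid and symmetric, with variance $1/2$.

\begin{lemma}\label{l:nuc}
$\sum_j\E\|A_j^5\|_1<\infty$. In particular $\sup_n\E\|P_n^5\|_1<\infty$.
\end{lemma}

\begin{proof}
Drop the index $j$ from the matrices. Since $\|H\|\le1$,
\[
\E\|A^2\|_2^2\le\E\|PHP\|_2^2=\tfrac12\E S_2(j).
\]
Likewise $\|A^3\|_2\le\|PHPHP\|_2$, and
\[
(PHPHP)(x,y)=\sum_{u,v}P(x,u)P(u,v)P(v,y)\,\eta_u\eta_v.
\]
The products $\eta_u\eta_v$ with $u\ne v$ are orthogonal for distinct unordered pairs, and each has second moment $1/4$. So the terms with $u\ne v$ form a matrix whose expected squared Hilbert--Schmidt norm is at most $\frac12\E S_3(j)$. The terms with $u=v$ form the matrix $P\diag(P(u,u)\eta_u^2)P$, for which the same quantity is at most $\E\sum_uP(u,u)^2=(3/4)^j$. Lemma~\ref{l:paths}(b) now gives
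\[
\E\|A^5\|_1\le\big(\E\|A^2\|_2^2\;\E\|A^3\|_2^2\big)^{1/2}\le C(j+1)^{3/2}(243/256)^{j/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:W}
For each $k\geq1$, $\tr P_n^k$ converges to a limit $W_k\ge0$, almost surely and in $L^q$ for every $q<\infty$. Moreover:
\begin{enumerate}
\item[(a)] $\E W_k=1$ for odd $k$, $\E W_k\ge1+c_{k/2}$ for even $k$, $\E W_2=3$, and $\sup_k\E W_k<\infty$.
\item[(b)] No $W_k$ is essentially bounded.
\item[(c)] Almost surely, $W_k\to1$ exponentially fast, and $\det(I-zP_n)$ converges locally uniformly in $\mathbb C$ to an entire function $\Delta$ with
\[
\Delta(z)=\exp\Big(-\sum_{k\geq1}W_kz^k/k\Big),\qquad|z|<1.
\]
The only zero of $\Delta$ in $|z|\le1$ is a simple zero at $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:sum}, $\tr P_n^k=1+\sum_{j<n}\tr A_j^k$. If $\tau$ consists of $q$ cycles of length $k$, then
\[
(\tr A_j^k)^q=\sum_{x\in V_j^{kq}}p_\tau(x)\prod_l\eta_{x_l}.
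\]
The expectation of $\prod_l\eta_{x_l}$ lies in $[0,1]$, and it vanishes unless every word occurs in $x$ an even number of times. For even $q$, Lemma~\ref{l:paths}(a) with $m=n=j$ therefore gives $\E(\tr A_j^k)^q\le C(4/5)^j$. This proves the convergence.

Taking $q=1$ shows that $\tr P_n^k$ is a submartingale, and a martingale when $k$ is odd. For even $k$ the first increment has mean $\E\cos^k2\theta=c_{k/2}$. Also
\[
\E\tr A_j^2=\tfrac12\E\sum_uP_j(u,u)^2=\tfrac12(3/4)^j,
\]
so $\E W_2=3$. Next, $\E[W_k\mid\F_m]\ge\tr P_m^k$, and the right side is close to $2^m$ when all the angles of $Q_m$ are close to $0$. This proves (b).

List the eigenvalues of $A_0,A_1,\ldots$ as $\rho_1,\rho_2,\ldots$. By Weyl's inequality $\sum_i|\rho_i|^5\le\sum_j\|A_j^5\|_1$, which has finite mean by Lemma~\ref{l:nuc}. Almost surely $\|A_j\|\le\|H_j\|<1$ for every $j$. Since $\rho_i\to0$, it follows that $\rho_*=\sup_i|\rho_i|<1$. For $k\ge5$ we obtain
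\[
|W_k-1|\le\rho_*^{\,k-5}\sum_i|\rho_i|^5,
\]
which completes (a) and proves the first claim of (c). Finally, with $E_4(z)=(1-z)\exp(z+\cdots+z^4/4)$,
\[
\det(I-zP_n)=(1-z)\exp\Big(-\sum_{k=1}^4(\tr P_n^k-1)\frac{z^k}k\Big)\prod_{i<2^n}E_4(z\rho_i).
\]
The Weierstrass product converges because $\sum_i|\rho_i|^5<\infty$, and its zeros lie in $|z|\ge1/\rho_*$. The series for $\Delta$ follows by expanding the logarithm.
\end{proof}

\section{Linear statistics}\label{s:lin}

\subsection{A variance bound that is uniform in the dimension}

The counting step in the next proof is elementary. It is similar to the observation, used in Zhandry's compressed oracle method \cite{Zhandry}, that $k$ queries record at most $k$ inputs.

\begin{proposition}\label{p:var}
There is an absolute constant $C$ such that $\E(\tr Q_n^k)^2\le Ck^6$ for all $n,k\ge1$.
\end{proposition}

\begin{proof}
By \eqref{e:orth} it suffices to bound $\E|\tr U^k|^2$ for $U=U_n$. Write $\E_d$ for expectation over the phases, with $\F_n$ fixed.

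Suppose that, for each $u\in V_n$, $h_u$ is a homogeneous polynomial of degree $k$ in the variables $d_v$, and that $d_u$ divides $h_u$. Monomials in the $d_v$ are orthonormal, and a given monomial can occur in at most $k$ of the $h_u$. Applying the Cauchy--Schwarz inequality to each coefficient gives
\begin{equation}\label{e:bessel}
\E_d\Big|\sum_uh_u\Big|^2\le k\sum_u\E_d|h_u|^2.
\end{equation}
Let $G_k(x,y)=\E_d|U^k(x,y)|^2$, which is a doubly stochastic matrix. Apply \eqref{e:bessel} first with $h_u=U^k(u,u)$, and then with $h_u=Q_n(x,u)d_uU^{k-1}(u,y)$. This gives
\[
\E_d|\tr U^k|^2\le k\tr G_k,\qquad G_k\le kP_nG_{k-1}\quad\text{entrywise}.
\]
For $k\ge5$, iterating five times yields
\[
\tr G_k\le k^5\tr(P_n^5G_{k-5})\le k^5\|P_n^5\|_1,
\]
and Lemma~\ref{l:nuc} applies. For $k\le4$ we have $\tr G_k\le k!\tr P_n^k$, and Lemma~\ref{l:paths}(a) applies.
\end{proof}

\subsection{Joint distribution of the traces}

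\begin{theorem}\label{t:traces}
As $n\to\infty$,
\[
(\tr Q_n^k,\,W_k)_{k\ge1}\longrightarrow\big(\sqrt{2kW_k}\,\xi_k,\,W_k\big)_{k\ge1}
\]
in the sense of finite-dimensional distributions. All joint moments of the traces converge as well. In particular $\operatorname{Var}(\tr Q_n^k)$ tends to $2k$ for odd $k$, and to a larger value for even $k$, equal to $12$ when $k=2$.
\end{theorem}

\begin{proof}
Put $m=\lfloor n/2\rfloor$ and $L=2^{n-m}$. Fix two finite lists $(k_i)$ and $(k_i')$ of positive integers, and let
\[
X_n=\prod_i\tr U_n^{k_i}\ \prod_i\overline{\tr U_n^{k'_i}}.
\]
Let $a_k$ be the number of times $k$ occurs in the first list. We claim that, in $L^1$,
\begin{equation}\label{e:cond}
\E[X_n\mid\F_m]\longrightarrow\begin{cases}\prod_ka_k!\,(kW_k)^{a_k}&\text{if the lists agree up to order,}\\0&\text{otherwise.}\end{cases}
\end{equation}

If the lists have different sums, averaging over the phases gives zero. So suppose that both sum to $K$, and choose permutations $\tau,\tau'$ of $\{1,\ldots,K\}$ with these cycle lengths. Then
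\[
\E[X_n\mid\F_n]=\sum_{x,y}q_\tau(x)q_{\tau'}(y),
\]
where the sum is over the pairs in $V_n^K$ for which $y$ is a rearrangement of $x$. Each tuple has at most $K!$ rearrangements, and $2|q_\tau(x)q_{\tau'}(y)|\le p_\tau(x)+p_{\tau'}(y)$. By Lemma~\ref{l:paths}(a), the pairs that are not $m$-separated contribute $O((4/5)^m)$ in $L^1$.

For an $m$-separated pair there is a unique permutation $\sigma$ with $y_l=x_{\sigma(l)}$, and then $q_{\tau'}(y)=q_\kappa(x)$ with $\kappa=\sigma\tau'\sigma^{-1}$. Write $x_l$ as a concatenation $v_ls_l$, with $v_l\in V_m$ distinct and $s_l\in V_{n-m}$. By \eqref{e:split},
\[
q_\tau(x)=q_\tau(v)\prod_lQ^{v_l}_{n-m}(s_{\tau(l)},s_l),
\]
where $q_\tau(v)$ is formed from $Q_m$. The $K$ matrices in this product are independent of each other and of $\F_m$. Moreover, \eqref{e:entries} gives
\[
\E[Q_{n-m}(a,b)\,Q_{n-m}(a',b)]=\delta_{aa'}/L.
\]
Therefore
\[
\sum_s\E[q_\tau(x)q_\kappa(x)\mid\F_m]=q_\tau(v)q_\kappa(v)\,L^{-K}\,\#\{s:s_{\tau(l)}=s_{\kappa(l)}\text{ for all }l\}.
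\]
The count is $L^K$ if $\kappa=\tau$, and at most $L^{K-1}$ otherwise. Since $\E\sum_v|q_\tau(v)q_\kappa(v)|\le C$, the terms with $\kappa\ne\tau$ contribute $O(1/L)$ in $L^1$.

No $\sigma$ gives $\kappa=\tau$ unless the lists agree up to order. When they do, there are $\prod_ka_k!\,k^{a_k}$ such $\sigma$, this being the order of the centralizer of $\tau$. Each of them contributes
\[
\sum_{v\text{ distinct}}p_\tau(v)=\prod_k(\tr P_m^k)^{a_k}+O((4/5)^m)\quad\text{in }L^1,
\]
again by Lemma~\ref{l:paths}(a). Theorem~\ref{t:W} now proves \eqref{e:cond}.

With the $W_k$ held fixed, the right side of \eqref{e:cond} is the corresponding moment of $(\sqrt{kW_k}\,Z_k)_k$, where the $Z_k$ are iid standard complex normal variables. Every subsequence has a further subsequence along which all of the countably many limits \eqref{e:cond} hold almost surely. Normal laws are determined by their moments. So along this subsequence, almost surely, the conditional law of any finite set of traces given $\F_m$ converges to that normal law.

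Since $\tr P_m^k$ is $\F_m$-measurable and tends to $W_k$, dominated convergence gives $(\tr U_n^k,W_k)_k\to(\sqrt{kW_k}\,Z_k,W_k)_k$. Taking expectations in \eqref{e:cond} gives the moments. To finish, use \eqref{e:orth}, the fact that $2\operatorname{Re}Z_k$ is normal with variance $2$, and Theorem~\ref{t:W}(a).
\end{proof}

\subsection{The law that replaces the Central Limit Theorem}

For a continuous real function $f$ on the unit circle, define
\[
L_n(f)=\tr f(Q_n)-\frac N{2\pi}\int_0^{2\pi}f(e^{i\phi})\,d\phi,\qquad f_k=\frac1\pi\int_0^{2\pi}f(e^{i\phi})\cos k\phi\,d\phi.
\]

\begin{theorem}\label{t:lin}
Suppose that $\sum_kk^6f_k^2<\infty$, as holds when $f\in H^3$. Then
\[
L_n(f)\longrightarrow\sigma(f)\,\xi\quad\text{in distribution},\qquad\sigma(f)^2=2\sum_{k\ge1}kf_k^2W_k,
\]
and $\operatorname{Var}L_n(f)\to\E\sigma(f)^2<\infty$. The limit is not normal unless $f_k=0$ for all $k\geq1$, in which case $L_n(f)=0$ identically.
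\end{theorem}

\begin{proof}
The spectrum of $Q_n$ is invariant under conjugation, and $\sum_k|f_k|<\infty$. Hence $L_n(f)=\sum_{k\ge1}f_k\tr Q_n^k$. By \eqref{e:orth} and Proposition~\ref{p:var}, the part of this sum with $k>K$ has second moment at most $C\sum_{k>K}k^6f_k^2$, uniformly in $n$. The same part of $\sum_kf_k\sqrt{2kW_k}\,\xi_k$ has second moment at most $C\sum_{k>K}kf_k^2$, by Theorem~\ref{t:W}(a). Apply Theorem~\ref{t:traces} to the first $K$ terms and let $K\to\infty$. This proves both limits.

The characteristic function of the limit is $\E\exp(-t^2\sigma(f)^2/2)$. By uniqueness of Laplace transforms, it is that of a normal law only if $\sigma(f)$ is almost surely constant. But $\sigma(f)^2\ge2kf_k^2W_k$, and by Theorem~\ref{t:W}(b) this is unbounded whenever $f_k\ne0$.
\end{proof}

\begin{theorem}\label{t:char}
In distribution, for the topology of locally uniform convergence in $|z|<1$,
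\[
\det(I-zQ_n)\longrightarrow e^{-\Gamma(z)},\qquad\Gamma(z)=\sum_{k\ge1}\sqrt{2W_k/k}\;\xi_kz^k.
\]
Given the angles, $\Gamma$ is a centered Gaussian function with $\E[\Gamma(z)\Gamma(w)\mid(\theta_v)]=-2\log\Delta(zw)$.
\end{theorem}

\begin{proof}
We have $\det(I-zQ_n)=\exp(-\sum_kz^k\tr Q_n^k/k)$. By Proposition~\ref{p:var}, the supremum over $|z|\le r<1$ of the part of the series with $k>K$ has mean at most $C\sum_{k>K}k^2r^k$, uniformly in $n$. The same bound holds for $\Gamma$. Now use Theorems~\ref{t:traces} and \ref{t:W}(c).
\end{proof}

For a Haar matrix in $\mathrm U(N/2)$, viewed in $\mathrm{SO}(N)$, the limits in this section hold with $W_k=1$ and $\Delta(z)=1-z$ \cite{DS,DE}. By Theorem~\ref{t:W}(c), the butterfly covariance differs from this one by a random function that is analytic in a neighborhood of $|zw|\le1$. The two fields thus have the same logarithmic singularity on the unit circle.

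\section{The trace}\label{s:tr}

\subsection{Moments and limiting distribution}

Let $T_n=\tr Q_n$, which is symmetric for $n\ge1$. We have $\E\exp(t\sqrt2\,\xi\xi')=(1-2t^2)^{-1/2}$ for $2t^2<1$. So, in the variable $s=2t^2$,
\[
\varphi_n(s):=\E e^{tT_n}=\sum_{p\ge0}c_p\,g_n(p)\,s^p,\qquad g_n(p):=\frac{\E T_n^{2p}}{\E(\sqrt2\,\xi\xi')^{2p}}.
\]
By \eqref{e:rec}, $T_{n+1}$ has the law of $\cos\theta\,(T_n+T_n')$, with $T_n'$ an independent copy of $T_n$. Hence
\begin{equation}\label{e:phi}
\varphi_{n+1}(s)=\E\,\varphi_n(s\cos^2\theta)^2.
\end{equation}
Comparing coefficients gives $g_{n+1}(p)=\sum_qc_qc_{p-q}\,g_n(q)g_n(p-q)$. Let $J$ be binomial with parameters $p$ and $\cos^2\theta$, given $\theta$. A beta integral shows that $\mathbb P(J=q)=c_qc_{p-q}$. Therefore
\begin{equation}\label{e:g}
g_{n+1}(p)=\E[g_n(J)\,g_n(p-J)],\qquad g_1(p)=\frac{2^p}{(2p)!},
\end{equation}
where the initial value comes from $T_1=2\cos\theta$. In particular $0\le g_n\le1$. We also record
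\[
\E\binom J2=\E\binom{p-J}2=\frac38\binom p2,\qquad\E[J(p-J)]=\frac14\binom p2.
\]

\begin{lemma}\label{l:g}
Let $w_n=\frac12(3/4)^{(n-1)/2}$ and $h_w(p)=(1-w)^p+pw(1-w)^{p-1}$. For all $n\ge1$ and $p\ge0$,
\[
1-4w_n^2\binom p2\le g_n(p)\le h_{w_n}(p).
\]
\end{lemma}

\begin{proof}
For $n=1$ the lower bound holds because $g_1(0)=g_1(1)=1$, and the upper bound reads $4^p\le(1+p)(2p)!$. The lower bound passes from $n$ to $n+1$ by \eqref{e:g} and the inequality $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ for $\alpha,\beta\in[0,1]$.

For the upper bound put $w=w_n$ and $b=w/(1-w)$, so that $h_w(p)=(1-w)^p(1+pb)$. Then
\[
g_{n+1}(p)\le\E[h_w(J)h_w(p-J)]=(1-w)^p\Big(1+pb+\frac{b^2}4\binom p2\Big).
\]
Let $a=\sqrt3/2$ and $\delta=(1-a)b$. We have $w_{n+1}=aw=(1-w)ab$ and $1-aw=(1-w)(1+\delta)$. By the binomial theorem,
\begin{align*}
h_{aw}(p)&=(1-w)^p\big((1+\delta)^p+pab(1+\delta)^{p-1}\big)\\
&\ge(1-w)^p\Big(1+p(\delta+ab)+\binom p2(\delta^2+2ab\delta)\Big).
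\end{align*}
Since $\delta+ab=b$ and $\delta^2+2ab\delta=(1-a^2)b^2=b^2/4$, the induction closes.
\end{proof}

\begin{theorem}\label{t:prod}
The trace $T_n$ converges in distribution to $\sqrt2\,\xi\xi'$, and $W_1$ is chi-squared with one degree of freedom. Let $\gamma=\frac12\log_2\frac43\approx0.2075$, and let $p=p(n)$. Then $g_n(p)\to1$ if $p/N^\gamma\to0$, and $g_n(p)\to0$ if $p/N^\gamma\to\infty$.
\end{theorem}

\begin{proof}
The last two statements follow from Lemma~\ref{l:g}, because $w_n\asymp N^{-\gamma}$. In particular every moment of $T_n$ converges to that of $\sqrt2\,\xi\xi'$, and this law is determined by its moments. Comparison with Theorem~\ref{t:traces} gives $\E W_1^p=\E\xi^{2p}$ for all $p$, which identifies the law of $W_1$.
\end{proof}

\subsection{A phase transition}

For Haar matrices from the classical groups, the moment generating function of the trace converges on the whole real line \cite{Johansson}. For $Q_n$ this is true only on an interval.

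\begin{theorem}\label{t:F}
The free energy $F(t)=\lim_nN^{-1}\log\E e^{tT_n}$ exists for every real $t$. If $|t|<1/\sqrt2$, then $\E e^{tT_n}\to(1-2t^2)^{-1/2}$. The function $F$ vanishes precisely on $|t|\le1/\sqrt2$, and as $|t|\downarrow1/\sqrt2$,
\[
F(t)\asymp\big(|t|-1/\sqrt2\big)^\nu,\qquad\nu=\frac{\log4}{\log(4/3)}\approx4.8188.
\]
\end{theorem}

\begin{proof}
Each $\varphi_n$ is increasing and at least $1$ on $[0,\infty)$, so \eqref{e:phi} gives $\varphi_{n+1}\le\varphi_n^2$. Thus $F_n(t)=2^{-n}\log\E e^{tT_n}$ decreases to a limit $F(t)$, which is even, convex and finite. For $s<1$, Lemma~\ref{l:g} and dominated convergence give $\varphi_n(s)\to(1-s)^{-1/2}$. By continuity, $F=0$ on $|t|\le1/\sqrt2$.

Now let $2t^2=e^u$ with $0<u\le1/8$, so that $u\asymp|t|-1/\sqrt2$. The exponent $\nu$ is chosen so that $w_n^\nu\asymp2^{-n}$. It therefore suffices to bound $F(t)$ above and below by multiples of $2^{-n}$, for values of $n$ with $w_n\asymp u$. Positivity of $F$ for larger $|t|$ then follows by convexity.

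\emph{Upper bound.} Let $K_j=\sup_pg_j(p)e^{2up}$. By \eqref{e:g}, $K_{j+1}\le K_j^2$. Also
\[
\varphi_j(e^u)\le K_j\sum_pc_pe^{-up}=K_j(1-e^{-u})^{-1/2}.
\]
Letting $j\to\infty$ gives $F(t)\le2^{-n}\log K_n$ for every $n\geq1$. Take the largest $n$ with $w_n\ge4u$. By Lemma~\ref{l:g},
\[
g_n(p)e^{2up}\le(1+2pw_n)e^{-pw_n/2}\le2,
\]
so $F(t)\le2^{-n}\log2$.

\emph{Lower bound.} For $0<\delta\le1$ we have $\mathbb P(\cos^2\theta\ge e^{-\delta})\ge c\sqrt\delta$. So \eqref{e:phi} gives
\[
\varphi_{j+1}(se^\delta)\ge c\sqrt\delta\,\varphi_j(s)^2.
\]
Start from level $n$ with $s=e^{u/2}$, and apply this successively with $\delta_i=u2^{-i-2}$ for $i=0,1,\ldots$. The argument of $\varphi$ always stays below $e^u$. Hence
\begin{equation}\label{e:low}
\begin{aligned}
2^nF(t)&\ge\log\varphi_n(e^{u/2})+\sum_{i\ge0}2^{-i-1}\log(c\sqrt{\delta_i})\\
&\ge\log\big(\sqrt u\,\varphi_n(e^{u/2})\big)-C_1,
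\end{aligned}
\end{equation}
with an absolute constant $C_1$.

Fix $\Lambda\ge1$, and take the smallest $n$ with $w_n\le u/(4\Lambda)$. There are at least $\Lambda/(2u)$ integers $p$ in $[\Lambda/u,2\Lambda/u]$. For each of them, Lemma~\ref{l:g} gives $g_n(p)\ge1/2$, while $c_p\ge\frac12\sqrt{u/(2\Lambda)}$ and $e^{up/2}\ge e^{\Lambda/2}$. Summing these terms gives
\[
\sqrt u\,\varphi_n(e^{u/2})\ge e^{\Lambda/2}/12.
\]
If $\Lambda$ is a large enough absolute constant, then \eqref{e:low} yields $F(t)\ge2^{-n}$.
\end{proof}

\subsection{Large deviations}

Let $I(x)=\sup_t(tx-F(t))$. The function $F$ is not known to be differentiable, so we prove the lower bound below directly.

\begin{theorem}\label{t:ld}
For $0<x<1$,
\[
\lim_{n\to\infty}N^{-1}\log\mathbb P(T_n\ge xN)=-I(x)\in(-\infty,0).
\]
As $x\downarrow0$, we have $I(x)-x/\sqrt2\asymp x^{\log_34}$.
\end{theorem}

\begin{proof}
The upper bound on the probability is Chernoff's inequality, and $I(x)\ge x/\sqrt2$ because $F(1/\sqrt2)=0$.

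For the lower bound fix $0<\delta<1$. Let $\Omega_m$ be the event that $\theta_v$ lies within $\delta/(m-|v|)$ of $0$, modulo $2\pi$, for all $|v|<m$. Then
\[
\mathbb P(\Omega_m)=\prod_{i=1}^m\Big(\frac\delta{\pi i}\Big)^{2^{m-i}}\ge e^{-C_\delta2^m}.
\]
On $\Omega_m$, every diagonal entry of $Q_m$ lies in $[1-\delta^2,1]$. Taking $m=n$ shows that $F(t)\ge(1-\delta^2)|t|-C_\delta$. So the convex function $I$ is finite, and hence continuous, on $(-1,1)$.

Next fix $r\ge1$ and take $m=n-r$. On $\Omega_m$, \eqref{e:split} gives
\[
T_n=\sum_{v\in V_m}Q_m(v,v)\tr Q_r^v\ge\sum_{v\in V_m}\tr Q_r^v-\delta^2N.
\]
The last sum has $2^m$ bounded iid terms, which are independent of $\Omega_m$. By the lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, and since $F_r\ge F$,
\begin{align*}
\liminf_nN^{-1}\log\mathbb P(T_n\ge xN)&\ge-\sup_t\big(t(x+2\delta^2)-F_r(t)\big)-C_\delta2^{-r}\\
&\ge-I(x+2\delta^2)-C_\delta2^{-r}.
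\end{align*}
Let $r\to\infty$ and then $\delta\to0$.

Finally,
\[
I(x)-x/\sqrt2=\sup_{y\ge0}\big(xy-F(1/\sqrt2+y)\big).
\]
By convexity, for small $x$ the supremum may be restricted to a fixed interval $[0,y_0]$ on which $F(1/\sqrt2+y)\asymp y^\nu$. It is therefore of order $x^{\nu/(\nu-1)}$, and $\nu/(\nu-1)=\log4/\log3$.
\end{proof}

\section{Conclusion}

Replacing the two equal blocks of a Haar-butterfly matrix by independent ones reduces the variance of $\tr Q_n^k$ from $N$ to a bounded quantity. For odd $k$, the limiting variance is exactly that of a Haar unitary matrix in its real form. The limiting distributions still tell the two apart. The angles near the root of the tree are never averaged out, and they survive in the limit through the function $\Delta$. Table~\ref{table} sets these results beside those of \cite{DS,Trogdon}.

Two questions remain open here. One is whether the bound $Ck^6$ in Proposition~\ref{p:var} can be lowered to $Ck$, which would extend Theorem~\ref{t:lin} to continuous functions in $H^{1/2}$. The other is whether the ratio of the two sides of the estimate in Theorem~\ref{t:F} converges or oscillates.

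\begin{table}[h]
\begin{tabular}{c|c|c}
Distribution of $Q$&$\operatorname{Var}(\tr Q^k)$&Limiting behavior\\\hline
Haar on $\mathrm U(N/2)\subset\mathrm{SO}(N)$&$\to2k$&$\tr Q^k\to\sqrt{2k}\,\xi_k$\\
Haar-butterfly&$N$&$N^{-1/2}\tr Q^k\to0$\\
Non-simple butterfly&$\to2k\,\E W_k$&$\tr Q^k\to\sqrt{2kW_k}\,\xi_k$
\end{tabular}
\vspace{.1in}
\caption{\label{table}Traces of a fixed power $k$ as $N\to\infty$. The last row is Theorem~\ref{t:traces}.}
\end{table}

\end{document}
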